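# A Two-Thirds Law for the Convergence Rate of the Averaged Perturbation-Analysis-Robbins–Monro-Single-Run Algorithm for Exponential Queues in Tandem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Perturbation-Analysis-Robbins–Monro-Single-Run algorithm, updated every customer and averaged, is used to tune the mean service times of $N$ exponential queues in tandem with Poisson input. The performance measure is the mean system time plus a smooth separable convex cost. Let $h_i$ be the second derivative of the mean system time in the $i$th parameter at the optimum. If the optimum is interior and the curvature of the $i$th cost is at most of order $h_i$, then the mean square error of the $i$th coordinate after $n$ customers has exact order $n^{-1}[(h_i+\cdots+h_N)/h_i]^{2/3}$. The constants are uniform in $N$ and in all stable loads bounded away from zero. The estimate holds once $n$ exceeds a polynomial in $N$ and the other problem data. The underlying variance law for the derivative estimates is also proved for light-tailed nonexponential lines with a common coefficient of variation and sufficiently high, comparable loads.**

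***Index Terms*—Convergence rates, last-passage percolation, perturbation analysis, stochastic approximation, tandem queues.**

## I. Introduction

Perturbation analysis (PA) originated in the design of serial production lines [9]. Its attraction is that one sample path yields the derivatives of a performance measure with respect to the parameters of all stations. Feeding these derivatives to the Robbins–Monro recursion during the run gives the Perturbation-Analysis-Robbins–Monro-Single-Run (PARMSR) algorithm of Suri and Leung [20].

The parameter can be updated at regeneration points or after a fixed number of customers. Tang, Chen, and Han [21] motivated the second choice by high-load systems and networks with many nodes, where regeneration is rare. They obtained almost sure convergence rates for one $GI/G/1$ queue. Tang, L'Ecuyer, and Chen [22] proved central limit theorems for the averaged algorithm for one-dependent regenerative processes. More recently, Li *et al.* [13] obtained mean square error $O(1/n)$ for single-sample updates, with an application to the single server queue. Che *et al.* [4] gave upper bounds in terms of mixing times and Lipschitz constants.

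To our knowledge, no existing result determines how the rate depends on the number of nodes and on the load, the two quantities that motivate the algorithm. We determine both, up to constant factors, for exponential queues in tandem with loads bounded away from zero. Under the conditions of Section II, the answer involves only the second derivatives of the mean system time. When the optimal loads are equal, the $m$th station from the exit has mean square error of order $m^{2/3}/n$, however high the load. This rate sets in after polynomially many customers, whereas the mean number of customers between visits to the empty state is exponential in $N$.

The factor $m^{2/3}$ has a geometric cause. The PA estimate is a sum along a critical path, which is a geodesic of last-passage percolation. Traced back through $m$ stations, the paths of many customers merge, and these customers then all report the same derivative. The exponent $2/3$ is the Kardar–Parisi–Zhang wandering exponent. Wandering and coalescence on this scale are known for identical stations and loads in a compact subset of $(0,1)$; see [1], [2], [7], [17], and [19]. We adapt the generating function method of [7], the duality of [17], and the change of measure of [19] to unequal loads arbitrarily close to one.

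A further difficulty is that critical paths select atypical busy periods. The environment seen from a geodesic has been studied for homogeneous models in [5] and [14]. We control it by an elementary estimate, Lemma 3.4, for a random walk seen from the maximizer of its sum with an arbitrary independent function.

Section II describes the algorithm and states the main results, which are proved in Section III. Section IV carries the variance law over to a class of nonexponential lines under high load. Section V contains a concluding remark.

## II. The PARMSR Algorithm Updated Every Customer for Queues in Tandem

Customers visit stations $1,\dots,N$ in order. Each station has one server, an unlimited buffer, and first-come-first-served discipline. Customer $n$ arrives at time $D_0(n)=D_0(n-1)+\xi_n$ and leaves station $i$ at time
$$D_i(n)=\max\{D_{i-1}(n),D_i(n-1)\}+x_{n,i},\qquad x_{n,i}=\theta_i u_{n,i}. \tag{1}$$
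The variables $\xi_n,u_{n,i}$, $n\in\mathbb Z$, are independent with mean one, so $\theta_i$ is the load of station $i$. Let $T_n(\theta)=D_N(n)-D_0(n)$ be the stationary system time. We seek the minimizer $\theta^0$ of
$$J(\theta)=ET_0(\theta)+\sum_{i=1}^N\varphi_i(\theta_i),\qquad \theta\in[a,b]^N,$$
where $0<a<b<1$ and the costs $\varphi_i$ are known.

Let $\mathbf e_i$ be the $i$th unit vector. Infinitesimal PA sets $\alpha^{(0)}(n)=0$ and
$$\alpha^{(i)}(n)=u_{n,i}\mathbf e_i+\begin{cases}\alpha^{(i)}(n-1),&D_i(n-1)>D_{i-1}(n),\\ \alpha^{(i-1)}(n),&\text{otherwise.}\end{cases} \tag{2}$$
Write $\alpha_i(n)$ for the $i$th coordinate of $\alpha^{(N)}(n)$. In the stationary line with fixed parameter $\theta$ we write $\alpha_i(n;\theta)$.

The line starts empty and is simulated customer by customer from any $\theta(0)\in[a,b]^N$. Customer $n\ge1$ is served with parameter $\theta(n-1)$, and then
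$$\theta_i(n)=\Pi\big[\theta_i(n-1)-a_n\{\alpha_i(n)+\varphi_i'(\theta_i(n-1))\}\big], \tag{3}$$
where $\Pi$ is the projection onto $[a,b]$. As in [18] and [22], the output is the average $\bar\theta(n)=n^{-1}\sum_{k=0}^{n-1}\theta(k)$.

We use the following conditions, where $h_i(\theta)=2(1-\theta_i)^{-3}$.

A1) The variables $\xi_n$ and $u_{n,i}$ are exponential.

A2) $a_n=\bar a n^{-\nu}$ with $\bar a>0$ and $\nu\in(1/2,1)$.

A3) Each $\varphi_i$ is convex and three times continuously differentiable, and $\theta^0\in(a,b)^N$.

A4) $\varphi_i''(\theta_i^0)\le Bh_i(\theta^0)$ for all $i$, where $B$ is a constant.

Under A1) we have $ET_0(\theta)=\sum_i\theta_i/(1-\theta_i)$, so $h_i$ is its second derivative in $\theta_i$. For the usual cost $\varphi_i(\theta_i)=c_i/\theta_i$, an interior optimum satisfies A4) with $B=1/a$.

Let $\Lambda\ge2$ be a common upper bound for $N$, $1/(1-b)$, $\bar a$, $1/\bar a$, the absolute values of the first three derivatives of the $\varphi_i$, and the reciprocals of the distances from the $\theta_i^0$ to $a$ and $b$. The time-average variance of the observation noise is
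$$v_i(\theta)=\sum_{n\in\mathbb Z}\operatorname{Cov}\big(\alpha_i(0;\theta),\alpha_i(n;\theta)\big). \tag{4}$$

*Theorem 2.1:* Let A1) hold. There are $c,C>0$, depending only on $a$, such that for all $N$, all $\theta\in[a,1)^N$, and all $i$, the series (4) converges absolutely and
$$c\,h_i^{4/3}(h_i+\cdots+h_N)^{2/3}\le v_i(\theta)\le C\,h_i^{4/3}(h_i+\cdots+h_N)^{2/3}. \tag{5}$$

*Theorem 2.2:* Let A1)–A3) hold, and put $H_i=h_i(\theta^0)+\varphi_i''(\theta_i^0)$. There are $c,C>0$, depending only on $a$ and $\nu$, such that for all $i$ and $n\ge1$,
$$\left|\sqrt n\,\|\bar\theta_i(n)-\theta_i^0\|_2-\frac{\sqrt{v_i(\theta^0)}}{H_i}\right|\le\Lambda^Cn^{-c}.$$

*Theorem 2.3:* Let A1)–A4) hold, and evaluate the $h_j$ at $\theta^0$. There are $c,C>0$, depending only on $a,\nu,B$, such that for all $i$ and $n\ge\Lambda^C$,
$$\frac cn\left(\frac{h_i+\cdots+h_N}{h_i}\right)^{2/3}\le E\big(\bar\theta_i(n)-\theta_i^0\big)^2\le\frac Cn\left(\frac{h_i+\cdots+h_N}{h_i}\right)^{2/3}.$$

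For equal optimal loads, the total mean square error therefore has order $N^{5/3}/n$. A bottleneck with load $\rho$ forces an error of order at least $(1-\rho)^{-2}/n$ at each moderately loaded station upstream of it. It has no effect on the order of the errors downstream.

## III. The Proofs of the Main Results

Condition A1) is in force unless stated otherwise. The constants $c,C$ may change from line to line. They depend only on $a$, and also on $\nu$ when the recursion (3) is involved.

A *path* to customer $n$ is a sequence $\pi=(k_0\le k_1\le\cdots\le k_N=n)$. Its *sites* are the pairs $(k,i)$ with $k_{i-1}\le k\le k_i$. Put
$$U_i(\pi)=\sum_{k=k_{i-1}}^{k_i}u_{k,i},\qquad W(\pi)=\sum_{(k,i)\in\pi}x_{k,i}-\big(D_0(n)-D_0(k_0)\big).$$
Iterating (1) shows that the system time is the maximum of the weight $W(\pi)$. In the line started empty, the maximum is restricted to $k_0\ge1$.

The maximizer is a.s. unique. We call it the *critical path* and denote it by $(K_0(n),\dots,K_N(n))$. Let $p_i(k)$ be the first customer of the busy period of station $i$ that contains customer $k$. The map $p_i$ is nondecreasing, and $K_{i-1}(n)=p_i(K_i(n))$. By (2), $\alpha_i(n)$ is the value of $U_i$ on the critical path.

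We need two known facts about the stationary line.

F1) Put $r_{k,i}=\min\{D_i(k),D_{i-1}(k+1)\}-D_{i-1}(k)$. For each $i$, the increments of $D_i$ and the variables $r_{k,i}$, $k\in\mathbb Z$, are all independent and exponential, with means $1$ and $\theta_i$ respectively. This is the joint Burke theorem [6, Th. 4.1] in customer-stationary form. In particular, any consecutive stations again form a line satisfying A1).

F2) With arrival rate $z<\min_i1/\theta_i$, the times a customer spends at the stations are independent exponentials with rates $1/\theta_i-z$; see [11, Sec. 2.2].

The function $T_n(\theta)$ is convex with subgradient $\alpha(n;\theta)$, and its mean is differentiable. Hence, as in [10],
$$E\alpha_i(n;\theta)=(1-\theta_i)^{-2}. \tag{6}$$
Define
$$\sigma=\Big(\sum_i(1-\theta_i)^{-3}\Big)^{1/3},\qquad \gamma(z)=\sum_i\frac{z^2\theta_i^2}{(1-z\theta_i)^2},\qquad\gamma=\gamma(1).$$
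Then $1/\sigma\le1-\theta_i$ for all $i$, and $\gamma'(z)=\sum_i2z\theta_i^2(1-z\theta_i)^{-3}$. A line with arrival rate $z$ is a time-rescaled line with parameter $z\theta$, and has the same critical paths.

Let $L(k,n)$ be the largest total service time of a path to $n$ with $k_0=k$, and let $L(k,n)=-\infty$ for $k>n$. Thus $K_0(n)$ maximizes $D_0(k)+L(k,n)$. Lemmas 3.1–3.3 and 3.5 concern the stationary line.

*Lemma 3.1:* Let $Z=n-K_0(n)$, whose law does not depend on $n$. For all $\theta\in(0,1)^N$ and $t>0$, each of $P\{Z\le\gamma-t\sigma^2\}$ and $P\{Z\ge\gamma+t\sigma^2\}$ is at most $\exp(-c\min\{t,t^3\})$, where $c$ is an absolute constant.

*Proof:* We follow the method of [7], which rests on an identity of Rains. Take $D_0(0)=0$ and $n\ge0$, and set
$$G_+^y=\max_{k\ge0}\{D_0(k)/y+L(k,n)\},\qquad G_-^z=\max_{k\le0}\{D_0(k)/z+L(k,n)\}.$$
The first is nonincreasing in $y$, and the second is nondecreasing in $z$. Their maximum $G^{y,z}$ is $D_N(n)$ when the arrival rate is $z$ up to customer $0$ and $y$ afterwards. It is the sum of $n$ interarrival times and a system time.

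The factor $e^{(y-z)\xi}$ turns the exponential density of rate $y$ into $y/z$ times that of rate $z$. So F2) gives, for $0<y,z<\min_i1/\theta_i$,
$$Ee^{(y-z)G^{y,z}}=e^{\psi(y)-\psi(z)},\qquad\psi(z)=n\log z-\sum_i\log(1-z\theta_i). \tag{7}$$
Note that $\psi''(z)=(\gamma(z)-n)/z^2$.

Let $\eta=\min\{t,16\}/(64\sigma)$. If $|z-1|\le2\eta$, then $1-z\theta_i\ge(1-\theta_i)/2$. Hence $\gamma'(z)\le16\sigma^3$ and $|\gamma(z)-\gamma|\le t\sigma^2/2$.

For the lower tail take $n=\lfloor\gamma-t\sigma^2\rfloor$; if this is negative, the event is empty. The event is $\{K_0(n)\ge0\}$, and on it $G^{1-\eta,1-2\eta}=G^{1-\eta,1}$. By the Schwarz inequality and (7), its probability is at most
$$E\exp\big\{\tfrac\eta2(G^{1-\eta,1-2\eta}-G^{1-\eta,1})\big\}\le\exp\big\{\tfrac12[2\psi(1-\eta)-\psi(1-2\eta)-\psi(1)]\big\}.$$
The right side equals $\exp\{-\eta^2\psi''(z)/2\}$ for some $z\in[1-2\eta,1]$, and $\psi''(z)\ge t\sigma^2/2$.

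For the upper tail take $n=\lceil\gamma+t\sigma^2\rceil$. On $\{K_0(n)\le0\}$ we have $G^{1+2\eta,1+\eta}=G^{1,1+\eta}$. The same argument gives the bound $\exp\{\eta^2\psi''(z)/2\}$ with $z\in[1,1+2\eta]$, where $\psi''(z)\le-2t\sigma^2/9$. ∎

*Lemma 3.2:* Put $\gamma_i=\sum_{l>i}\theta_l^2(1-\theta_l)^{-2}$ and $Y_i=K_i(n)-n+\gamma_i$. Then $E\max_{0\le i\le N}|Y_i|^{12}\le C\sigma^{24}$.

*Proof:* Fix $i<j$, and let $s^3=\sum_{i<l\le j}(1-\theta_l)^{-3}$. We have $Y_i-Y_j=V(K_j(n))$, where
$$V(k)=p_{i+1}\circ\cdots\circ p_j(k)-k+\gamma_i-\gamma_j.$$
Partition $\mathbb Z$ into intervals $I$ of length $\lceil s^2\rceil$. Lemma 3.1 for stations $i+1,\dots,j$ and the monotonicity of the $p_l$ give $\|\max_I|V|\|_{24}\le Cs^2$.

Let $d_I$ be the distance from $I$ to $n-\gamma_j$. Lemma 3.1 also gives $EY_j^2\le C\sigma^4$, so
$$\sum_IP\{K_j(n)\in I\}^{1/2}\le\Big(1+\frac{EY_j^2}{\sigma^4}\Big)^{1/2}\Big(\sum_I\frac1{1+d_I^2/\sigma^4}\Big)^{1/2}\le\frac{C\sigma}s.$$
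Applying the Schwarz inequality on each event $\{K_j(n)\in I\}$ yields
$$E|Y_i-Y_j|^{12}\le C\sigma(s^3)^{23/3}.$$
Móricz's inequality [15, Th. 1] states that if $E|Y_i-Y_j|^p\le(\sum_{i<l\le j}m_l)^\beta$ for all $i<j$, with $m_l\ge0$ and $\beta>1$, then $E\max_i|Y_i-Y_N|^p\le C_{p,\beta}(\sum_lm_l)^\beta$. Since $Y_N=0$, the lemma follows. ∎

*Lemma 3.3:* There is $c>0$ such that $P\{K_0(0)=K_0(w)\}\ge c$ for every integer $0\le w\le c\sigma^2$.

*Proof:* Assume $1\le w\le c_1\sigma^2$, with $c_1$ chosen below.

*1):* We first show that, with probability bounded below, no customer $j$ has $K_0(j)\in[1,w]$.

Let $M\ge1$ be a constant chosen below, and put $\eta=M/\sigma$. We require $c_1\le(4M)^{-2}$, so that $\eta\le1/4$. Let $d=\gamma-\gamma(1-\eta)$, and let $s$ be the value of $\sigma$ for the parameter $(1-\eta)\theta$.

For $1/2\le z\le1$ we have $a^2\sum_i(1-z\theta_i)^{-3}\le\gamma'(z)\le2\sigma^3$. The sum is at least $s^3$ when $z\ge1-\eta$, and at least $\sigma^3/8$ when $z\ge1-1/\sigma$. Therefore
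$$\max\{a^2\eta s^3,\ a^2\sigma^2/8\}\le d\le2M\sigma^2,\qquad d\ge a^2M^{2/3}s^2/2, \tag{8}$$
the last bound being a weighted geometric mean of the two lower bounds.

Set $t=a^2/32$, $n=\lfloor\gamma-t\sigma^2\rfloor$, $w'=\lfloor3M\sigma^2\rfloor$, and $\Psi(k)=D_0(k)+L(k,n)$. Define
$$E_-=\Big\{\max_{k\le0}\Psi(k)>\max_{1\le k\le w}\Psi(k)\Big\},\qquad E_+=\Big\{\max_{w<k\le w'}\Psi(k)>\max_{1\le k\le w}\Psi(k)\Big\}.$$
Among the interarrival times, $E_-$ involves only $\xi_k$ with $k\le w$, and $E_+$ only $\xi_2,\dots,\xi_{w'}$. By Lemma 3.1, $P(E_-)\ge P\{K_0(n)<0\}\ge3q$ for some $q=q(a)>0$.

By Lemma 3.1 and (8), we can fix $M=M(a)$ so that, under arrival rate $1-\eta$, we have $|Z-\gamma(1-\eta)|\le d/4$ with probability at least $1-q$. On that event $d/2-1\le K_0(n)\le5d/4$. If $c_1<t$, this gives $w<K_0(n)\le w'$, and so $E_+$ occurs.

Changing $m$ interarrival times from rate $1$ to rate $1-\eta$ has a likelihood ratio with second moment
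$$\big(1+\eta^2/(1-2\eta)\big)^m\le e^{2\eta^2m}. \tag{9}$$
Let $Q$ give rate $1-\eta$ to $\xi_{w+1},\dots,\xi_{w'}$ and rate $1$ to the other interarrival times. For small $c_1$, (9) shows that changing the rate of $\xi_2,\dots,\xi_w$ changes any probability by at most $q$. Thus $Q(E_+)\ge1-2q$. Also $Q(E_-)=P(E_-)\ge3q$, so $Q(E_-\cap E_+)\ge q$. By (9) and the Schwarz inequality,
$$P(E_-\cap E_+)\ge q^2e^{-6M^3}.$$

For $k\le k'\le j\le j'$, a path from $k$ to $j'$ shares a site with any path from $k'$ to $j$. Exchanging their ends gives
$$L(k,j)+L(k',j')\ge L(k,j')+L(k',j).$$
So an earlier starting point that beats $k\in[1,w]$ for customer $n$ also beats it for every $j\le n$. A later one that beats $k$ for $n$ also beats it for every $j\ge n$. Hence on $E_-\cap E_+$ no $K_0(j)$ lies in $[1,w]$.

*2):* We now use duality, as in [17]. Let $p_i^*(k)$ be the last customer of the busy period of station $i$ containing $k$. Then $p_i(k)\le j$ if and only if $k\le p_i^*(j)$. With $K^*=p_N^*\circ\cdots\circ p_1^*$, it follows that
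$$K_0(k)\le j\iff k\le K^*(j).$$
Thus $K_0(0)\ne K_0(w)$ implies $K^*(j)\in[0,w)$ for some $j$.

Put $\hat D_i(k)=-D_{N-i}(-k)$. These times satisfy (1) with service times $r_{-k,N+1-i}$. By repeated use of F1), they form a stationary line satisfying A1), with the stations in reverse order. Its busy periods are the reflections of the original ones, so $\hat K_0(k)=-K^*(-k)$. Part 1) for this line and stationarity complete the proof. ∎

*Lemma 3.4:* Let $S$ be a two-sided random walk with exponential increments of mean one. Let $g:\mathbb Z\to[-\infty,\infty)$ be independent of $S$, and suppose that $S+g$ a.s. has a unique maximizer $K$. Let $V_j=S(K+j)-S(K)$ for all $j\ge0$, or $V_j=S(K)-S(K-j)$ for all $j\ge0$. The following hold with constants independent of $g$.

a) $\|\sup_{j\ge0}((1-\eta)j-V_j)\|_4\le C/\eta$ for $0<\eta\le1$.

b) For each $\kappa>0$ there is $M$ such that $P\{\max_{j\le w}|V_j-j|>M\sqrt w\}\le\kappa$ for all $w\ge1$.

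*Proof:* Condition on $g$. We treat the increments to the right of $K$; the left side is the same with all intervals reflected.

For integers $\ell\ge1$ and $m$, consider the increments with indices in the window $(m\ell,(m+4)\ell]$. Take their averages over all subintervals of length at least $\ell$. Let $\Phi_{\ell,m}$ be the logarithm of the ratio of the largest average to the smallest. Then
$$\|\Phi_{\ell,m}\|_{16}\le C\ell^{-1/2}.$$
Indeed, when all averages exceed $1/2$, this follows from $|\log y|\le2|y-1|$ and Doob's inequality. The other case has probability at most $C\ell^2e^{-c\ell}$. There are at most $16\ell^2$ averages and their logarithms have uniformly bounded moments, so the Schwarz inequality disposes of that case.

Let $A_m$ be the event that the maximum of $S+g$ over the complement of $(m\ell,(m+4)\ell)$ is attained in $((m-1)\ell,m\ell]$. This event depends on the increments in the window only through their sum, while $\Phi_{\ell,m}$ depends only on their ratios. For exponential variables the sum and the ratios are independent. Moreover,
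$$\{\lceil K/\ell\rceil=m\}\subset A_m\subset\{(m-1)\ell<K<(m+4)\ell\},$$
so $\sum_mP(A_m)\le5$. Hence $\Phi_\ell=\Phi_{\ell,\lceil K/\ell\rceil}$ satisfies
$$E\Phi_\ell^{16}\le\sum_mP(A_m)E\Phi_{\ell,m}^{16}\le C\ell^{-8}. \tag{10}$$

For $j\ge1$, let $z_j$ be the logarithm of the average increment over $(K+\lfloor j/2\rfloor,K+j]$. Then $|z_j-z_{4\ell}|\le\Phi_\ell$ for $2\ell\le j\le4\ell$, and $|z_1-z_4|\le\Phi_1$. Since $K$ is finite, $z_j\to0$ a.s. by the strong law. Summing (10) over dyadic scales shows that $z_\ell^*=\sup_{j\ge\ell}|z_j|$ satisfies $\|z_\ell^*\|_{16}\le C\ell^{-1/2}$.

Split $(0,j]$ at $\lfloor j/2\rfloor,\lfloor j/4\rfloor,\dots$. There is one piece for each dyadic $\ell\le j$. It has length at most $\ell$, and its average increment is $e^z$ with $|z|\le z_\ell^*$. Since $e^z\ge1+z$, the supremum in a) is at most $\sum_\ell\ell(z_\ell^*-\eta)^+$, summed over dyadic $\ell$. Using $(z-\eta)^+\le\min\{z,z^4/\eta^3\}$, its $L^4$ norm is at most
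$$C\sum_\ell\min\{\ell^{1/2},\ell^{-1}\eta^{-3}\}\le C/\eta.$$
The same splitting gives $\max_{j\le w}|V_j-j|\le e^{z_1^*}\sum_{\ell\le w}\ell z_\ell^*$. Markov's inequality for $z_1^*$ and for the sum proves b). ∎

For the next lemma put $\tau=(1-\theta_1)^{-2}$, $r_k=r_{k,1}$, and
$$X_n=\theta_1\alpha_1(n;\theta)=D_1(K_1(n))-D_0\big(p_1(K_1(n))\big).$$
Let $\mathcal G$ be generated by the increments of $D_1$ and the service times of stations $2,\dots,N$. Each $K_1(n)$ is $\mathcal G$-measurable. By F1), the $r_k$ are independent of $\mathcal G$.

*Lemma 3.5:*

a) $\|X_0\|_4\le C\tau$.

b) $\operatorname{Cov}(X_m,X_n\mid\mathcal G)\ge0$ for all $m,n$.

c) For each $\kappa\in(0,1)$ there is $c_\kappa>0$, depending only on $a$ and $\kappa$, such that $P\{\operatorname{Var}(X_0\mid\mathcal G)\ge c_\kappa\tau^2\}\ge1-\kappa$.

*Proof:* The index $K=K_1(0)$ maximizes the sum of $D_1$ and a function of the downstream service times. So Lemma 3.4 applies to the increments of $D_1$ on both sides of $K$. If $N=1$, take $g$ finite only at $0$.

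*a):* Let $k',\dots,k''$ be the busy period of station 1 containing $K$, and let $m=k''-k'+1$. By the definition of $r_k$,
$$\sum_{k=k'}^{k''}r_k=D_1(k'')-D_0(k')\ge\max\{X_0,\ D_1(k'')-D_1(k')\}.$$
Put $\eta=(1-\theta_1)/3$. Let $R$ be the sum of the two suprema in Lemma 3.4 a). Let $R'$ be the positive part of the supremum of $\sum_{k\in I}(r_k-\theta_1-\eta)$ over intervals $I\ni K$. As $K$ is independent of the $r_k$, the exponential martingale bound for a walk with drift $-\eta$ gives $\|R'\|_4\le C/\eta$. Now
$$(1-\eta)(m-1)-R\le\sum_{k=k'}^{k''}r_k\le(1-2\eta)m+R'.$$
Thus $m\le(1+R+R')/\eta$ and $X_0\le m+R'$, which proves a).

*b):* Iterating the definition of $r_k$ gives
$$D_0(k)=\min_{j\ge k}\Big\{D_1(j)-\sum_{l=k}^jr_l\Big\}. \tag{11}$$
Hold $D_1$ fixed and increase some $r_l$. By (11), no arrival time increases. Every relation $D_0(j+1)<D_1(j)$ therefore persists, so $p_1(k)$ does not increase. Hence, given $\mathcal G$, each $X_n$ is a nondecreasing function of the independent variables $r_l$. Such functions are nonnegatively correlated, by Harris' inequality [8].

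*c):* By (6), Markov's inequality, and Lemma 3.4 b), we can choose $M$ and then $M_1$, depending only on $\kappa$, with the following property. For $w=\lceil M_1\tau\rceil$, the event
$$E(X_0\mid\mathcal G)\le w/4,\qquad\max_{|j|\le w}|D_1(K+j)-D_1(K)-j|\le M\sqrt w\le w/2$$
belongs to $\mathcal G$ and has probability at least $1-\kappa$. We work on this event. Suppose that
$$\sum_{l=j+1}^{K+w}r_l>K+w-j+2M\sqrt w\qquad\text{for }K-w\le j<K. \tag{12}$$
Then (11) gives $D_0(j+1)<D_1(j)$ for these $j$. Customers $K-w,\dots,K$ share a busy period, and so $X_0\ge w/2$.

We have $2w(1-\theta_1)\le2\sqrt{2M_1w}$. Therefore (12) holds if
$$\sum_{l=K+1}^{K+w}(r_l-\theta_1)>(2M+2\sqrt{2M_1}+2)\sqrt w,\qquad\min_{K-w\le j<K}\sum_{l=j+1}^K(r_l-\theta_1)\ge-2\sqrt w.$$
These two events are independent given $\mathcal G$. The second has probability at least $3/4$, by Kolmogorov's inequality. The first has probability bounded below uniformly in $w\ge1$ and $\theta_1\ge a$, by the central limit theorem and the unbounded support of the gamma law. Thus $X_0$ exceeds its conditional mean by $w/4$ with conditional probability bounded below. ∎

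The next lemma is stated for general distributions, for use in Section IV.

*Lemma 3.6:* Suppose that the $\xi_n$ share one distribution and the $u_{n,i}$ another, both positive with mean one and a finite exponential moment. Let $\delta=1-b$. Let $\Gamma_n$ be the largest $m$ such that some path to $n$ with $k_0=n-m$ has nonnegative weight when all loads equal $b$. With constants depending only on the two distributions,
$$P\{\Gamma_n\ge m\}\le e^{-c\delta^2m}\qquad\text{for }m\ge m_0=CN\delta^{-2}\log(2N/\delta).$$
If all $x_{k,i}\le bu_{k,i}$, then in the stationary line, and in the line started empty at any customer up to $n$, we have $K_0(n)\ge n-\Gamma_n$ and $\|\alpha_i(n)\|_p\le C_pm_0$.

*Proof:* There are at most $(m+1)^N$ paths with $k_0=n-m$. Each involves $m+N$ service times and $m$ interarrival times. For $t$ a small multiple of $\delta$,
$$Ee^{tW(\pi)}\le\exp\{(m+N)(tb+Ct^2)+m(-t+Ct^2)\}\le C^Ne^{-c\delta^2m}.$$
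A union bound over paths and lengths gives the tail estimate. The path with $k_0=n$ has nonnegative weight, so the critical path does too. Hence $K_0(n)\ge n-\Gamma_n$ and $\alpha_i(n)\le\sum_{k=n-\Gamma_n}^nu_{k,i}$. The moment bound follows from the Schwarz inequality on dyadic ranges of $\Gamma_n/m_0$. ∎

We turn to the recursion (3). Fix $n\ge3$, and write $x\lesssim y$ for $x\le(\Lambda\log n)^Cy$. Call an event *negligible* if its probability is $\lesssim n^{-20}$. For a coordinate $i$ put $e_k=\theta_i(k)-\theta_i^0$ and
$$\varepsilon_k=\alpha_i(k)-(1-\theta_i(k-1))^{-2},\qquad\varepsilon_k^0=\alpha_i(k;\theta^0)-(1-\theta_i^0)^{-2}.$$
The drift $f_i(x)=(1-x)^{-2}+\varphi_i'(x)$ satisfies $f_i(\theta_i^0)=0$ and $f_i'\ge2$.

*Lemma 3.7:* Let A1)–A3) hold.

a) Outside a negligible event, $|e_t|\lesssim\sqrt{a_t}$ for all $1\le t\le n$ and all coordinates.

b) $\|\sum_{k=1}^n(\varepsilon_k-\varepsilon_k^0)\|_2\lesssim n^{1-\nu}+n^{1/2-\nu/4}$.

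*Proof:* Take $w=\lceil\Lambda^C\log n\rceil$ with $C$ large. By Lemma 3.6, outside a negligible event we have $\Gamma_k<w$ for $1\le k\le n$, and $u_{k,j}\le w$ for $-w<k\le n$ and all $j$. Call this the good event. On it, $\alpha_j(k)\le w^2$ and $|\theta(k)-\theta(k-1)|\lesssim a_k$. The variables summed below have $L^4$ norms $\lesssim1$, so negligible events contribute $\lesssim n^{-4}$ to the $L^2$ norms of their sums.

For a constant parameter $\theta$, consider the paths to $k$ with $k_0>k-w$. Let $\pi$ be the best of them, let $\Delta_k(\theta)$ be its advantage over the second best, and put $g_k(\theta)=\min\{w^2,U_i(\pi)\}$. These quantities are independent of $\mathcal F_{k-w}$, where $\mathcal F_k$ is generated by the inputs of the customers up to $k$. On the good event $g_k(\theta)=\alpha_i(k;\theta)$. By (6), $|Eg_k(\theta)-(1-\theta_i)^{-2}|\lesssim n^{-4}$.

We bound the gap by the isolation argument of [16]. The two best paths differ at some site. Given all other inputs, the best weight through a site minus the best weight avoiding it equals its service time plus a constant. That service time has density at most $1/a$. Hence
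$$P\{\Delta_k(\theta)\le t\}\le2Nwt/a. \tag{13}$$

Let $k>2w$ and $\theta^*=\theta(k-w)$. On the good event, the actual weights of the paths considered differ by $\lesssim a_k$ from their weights under $\theta^*$. So $\alpha_i(k)=g_k(\theta^*)$ unless $\Delta_k(\theta^*)\le t_k$, for a deterministic $t_k\lesssim a_k$. Let $I_k$ be the indicator of $\{\Delta_k(\theta^*)\le t_k\}$, and put
$$\zeta_k=g_k(\theta^*)-E(g_k(\theta^*)\mid\mathcal F_{k-w}),\qquad\zeta_k'=I_k-E(I_k\mid\mathcal F_{k-w}).$$
By (13), $E(I_k\mid\mathcal F_{k-w})\lesssim a_k$. On the good event,
$$|\varepsilon_k-\zeta_k|\lesssim a_k+I_k. \tag{14}$$
Along each residue class modulo $w$, both $\zeta_k$ and $\zeta_k'$ are martingale differences bounded by $w^2$. Take any $n^2$ deterministic sequences $c_k\ge0$ supported on $(2w,n]$. By Azuma's inequality, outside a negligible event they all satisfy
$$\Big|\sum_kc_k\varepsilon_k\Big|\lesssim\Big(\sum_kc_k^2\Big)^{1/2}+\sum_kc_ka_k. \tag{15}$$

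*a):* The claim is trivial for $t\lesssim1$. So assume that $t>4w$ and that $a_k\le1/2$ for $k\ge t/2$. Suppose $e_t>0$. Let $s$ be the last index in $[\lceil t/2\rceil,t)$ with $e_s\le0$, or $s=\lceil t/2\rceil$ if there is none.

For $s+2\le k\le t$, both $e_{k-1}$ and $e_k$ are positive. The lower projection is then inactive, and $e_k\le(1-2a_k)e_{k-1}-a_k\varepsilon_k$. Thus
$$e_t\le e_{s+1}\prod_{k=s+2}^t(1-2a_k)-\sum_{k=s+2}^tc_k\varepsilon_k,\qquad c_k=a_k\prod_{j=k+1}^t(1-2a_j).$$
If $e_s\le0$, the first term is $\lesssim a_t$. Otherwise it is at most $Ce^{-ta_t}\lesssim a_t$. Since $\sum c_k\le1/2$ and $c_k\le2a_t$, applying (15) to all pairs $(s,t)$ gives $e_t\lesssim\sqrt{a_t}$. The case $e_t<0$ is symmetric.

*b):* Let $\zeta_k^0=g_k(\theta^0)-Eg_k(\theta^0)$. By (13), for deterministic $\theta$,
$$P\{g_k(\theta)\ne g_k(\theta^0)\}\lesssim|\theta-\theta^0|+n^{-20}.$$
Conditioning on $\mathcal F_{k-w}$ and using a), we get $E(\zeta_k-\zeta_k^0)^2\lesssim\sqrt{a_k}$. Also $E\zeta_k'^2\lesssim a_k$. Each of these two sequences is orthogonal at lags of at least $w$. Summing over $2w<k\le n$,
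$$\Big\|\sum_k(\zeta_k-\zeta_k^0)\Big\|_2\lesssim n^{1/2-\nu/4},\qquad\Big\|\sum_kI_k\Big\|_2\lesssim n^{1-\nu}.$$
On the good event $|\zeta_k^0-\varepsilon_k^0|\lesssim n^{-4}$, and the first $2w$ terms contribute $\lesssim1$. Together with (14), this proves b). ∎

*Proof of Theorem 2.1:* The sequence $\alpha_i(n;\theta)$ depends only on the input to station $i$ and the service times of stations $i,\dots,N$. By F1) we may take $i=1$. We must show that $v_1$ has order $\tau^2\sigma^2$.

*1) Upper bound:* Let $n>4\sigma^2$. Call $u_{k,i}$ *left* if $k+\gamma_i\le n/2$, and call $\xi_k$ left if $k+\gamma_0\le n/2$. Call all other inputs *right*. Call a path to customer $m$ *regular* if $|k_i-m+\gamma_i|\le n/4$ for all $i$.

The difference in weight of two regular paths to $0$ involves only left inputs. For two regular paths to $n$ it involves only right inputs, because $\gamma_{i-1}-\gamma_i\le\sigma^2$.

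Let $X_0'$ be $X_0$ recomputed after resampling the right inputs. Let $X_n'$ be $X_n$ recomputed after an independent resampling of the left inputs. Then $X_0'$ and $X_n'$ are independent, each with the law of $X_0$.

For $m=0,n$, we have $X_m'=X_m$ if the critical paths before and after resampling are both regular. By Lemma 3.2, this fails with probability at most $C(\sigma^2/n)^{12}$. Hölder's inequality and Lemma 3.5 a) give $\|X_m-X_m'\|_2\le C\tau(\sigma^2/n)^3$. Using Lemma 3.5 a) alone for $n\le4\sigma^2$, we obtain
$$|\operatorname{Cov}(X_0,X_n)|\le C\tau^2\min\{1,(\sigma^2/n)^3\}.$$
So (4) converges absolutely, $v_1\le C\tau^2\sigma^2$, and
$$\Big|\operatorname{Var}\sum_{k=1}^n\alpha_1(k;\theta)-nv_1\Big|\le C\tau^2\sigma^4. \tag{16}$$

*2) Lower bound from coalescence:* Suppose $N\ge2$, and let $s^3=\sum_{j\ge2}(1-\theta_j)^{-3}$. By Lemma 3.3 for stations $2,\dots,N$, the event $A=\{K_1(0)=K_1(w)\}\in\mathcal G$ has probability at least $c$, where $w=\lfloor cs^2\rfloor$. On $A$ we have $X_0=\cdots=X_w$.

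By Lemma 3.5 b), discarding conditional covariances can only decrease a conditional variance. Stationarity then gives, for $n>w$,
$$\operatorname{Var}\sum_{k=1}^nX_k\ge E\sum_{k,l=1}^n\operatorname{Cov}(X_k,X_l\mid\mathcal G)\ge(n-w)(w+1)\,E\big[\mathbf 1_A\operatorname{Var}(X_0\mid\mathcal G)\big].$$
Apply Lemma 3.5 c) with $\kappa$ equal to half the lower bound on $P(A)$. Dividing by $n$ and letting $n\to\infty$ yields $v_1\ge c\tau^2s^2$.

*3) Lower bound from the arrival rate:* Let $F_n=\sum_{k=1}^n\alpha_1(k)$ in the line with fixed parameter $\theta$, started empty. Its $k$th term equals the stationary one unless $\Gamma_k\ge k$. By Lemma 3.6 with $b=\max_i\theta_i$, the $L^2$ distance from $F_n$ to the stationary sum is bounded in $n$, uniformly over arrival rates at most one.

Change the arrival rate to $1-n^{-1/2}$. By (6), $EF_n$ decreases by $(\theta_1h_1+o(1))\sqrt n$. By (9) and the Schwarz inequality, the decrease is at most $e(\operatorname{Var}F_n)^{1/2}$. Hence $v_1\ge\theta_1^2h_1^2/e^2\ge c\tau^3$.

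Since $\sigma^3=\tau^{3/2}+s^3$, with $s=0$ if $N=1$, parts 2) and 3) give $v_1\ge c\tau^2\sigma^2$. ∎

*Proof of Theorems 2.2 and 2.3:* We may assume $n\ge3$. Work on the good event and the event of Lemma 3.7 a). There is $t_1\lesssim1$ such that $\theta_i(k)\in(a,b)$ for $t_1\le k\le n$. For these $k$ the projection is inactive, and Taylor's formula gives
$$\Big|H_ie_{k-1}+\varepsilon_k-\frac{e_{k-1}-e_k}{a_k}\Big|\lesssim e_{k-1}^2\lesssim a_k.$$
Summation by parts, as in [18], gives $|\sum_{k=t_1}^n(e_{k-1}-e_k)/a_k|\lesssim n^{\nu/2}$. The terms with $k<t_1$ contribute $\lesssim1$. With Lemma 3.7 b), we obtain
$$\Big\|nH_i(\bar\theta_i(n)-\theta_i^0)+\sum_{k=1}^n\varepsilon_k^0\Big\|_2\lesssim n^{\nu/2}+n^{1-\nu}+n^{1/2-\nu/4}.$$
All three exponents are less than $1/2$. By (16) for stations $i,\dots,N$, the quantity $\|\sum_k\varepsilon_k^0\|_2^2$ is within $\Lambda^C$ of $nv_i(\theta^0)$. Dividing by $H_i\sqrt n$ and absorbing the logarithms proves Theorem 2.2.

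Under A4), $h_i\le H_i\le(1+B)h_i$. By Theorem 2.1, $v_i/H_i^2$ then has order $[(h_i+\cdots+h_N)/h_i]^{2/3}$, which is at least one. For $n\ge\Lambda^C$ with $C$ large, the error in Theorem 2.2 is at most half of $\sqrt{v_i}/H_i$. This proves Theorem 2.3. ∎

## IV. The Observation Noise for Nonexponential Queues in Tandem Under High Load

The variance law (5) is not confined to product-form lines. We keep the notation $h_i=2(1-\theta_i)^{-3}$ and replace A1) by the following condition.

A5) The $\xi_n$ share one distribution, and the $u_{n,i}$ share one continuous distribution. Both are positive, with mean one, the same variance $\beta^2>0$, and a finite exponential moment.

*Theorem 4.1:* Let A5) hold. There are $\delta_0,c,C>0$, depending only on the two distributions, such that (4) converges absolutely and (5) holds whenever
$$0<\delta\le\delta_0,\qquad N\le\delta^{-1/30},\qquad\delta\le1-\theta_j\le\delta^{29/30}\quad\text{for all }j.$$

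*Proof:* We compare the line with an exponential one by strong approximation, a device used for passage times in [3]. Primes refer to the exponential line with $1-\theta_j'=(1-\theta_j)/\beta$. For small $\delta$ its loads exceed $1/2$, and $h_j'=\beta^3h_j$.

Put $y=\delta^{-1/30}$ and $w=\lceil y^2\delta^{-2}\rceil$. In this proof an event is negligible if its probability is $O(\delta^p)$ for every $p$. By Lemma 3.6, in both lines $\{\Gamma_n\ge w\}$ is negligible and $\|\alpha_i(n)\|_p\le C_pw$.

Unless $\Gamma_n\ge n$, the variable $\alpha_i(n)$ agrees with its version started empty at customer 1, which is independent of $\alpha_i(0)$. So the covariance at lag $n\ge w$ is at most $Cw^2e^{-c\delta^2n}$ in absolute value. In both lines these lags contribute $o(1)$ to (4) as $\delta\to0$.

The Komlós–Major–Tusnády theorem [12] couples the first $m$ centered partial sums of i.i.d. variables having an exponential moment to a Brownian motion of the same variance. The maximal error exceeds $C\log m+x$ with probability at most $Ce^{-cx}$. Couple each of the $N+1$ input sequences to its exponential counterpart through a common standard Brownian motion, independently for different sequences. By this theorem and Bernstein's inequality, outside a negligible event the following hold on every interval in $[-w,w]$:

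- Each centered sum is within $y$ of $\beta$ times its primed counterpart.
- All centered sums are at most $y\sqrt w\le2y^2/\delta$ in absolute value.

For any path to $n$,
$$W(\pi)=\sum_j\theta_j\sum_{k=k_{j-1}}^{k_j}(u_{k,j}-1)-\sum_{k=k_0+1}^n(\xi_k-1)-\sum_j(1-\theta_j)(k_j-k_{j-1})+\sum_j\theta_j.$$
The third term cancels in $W-\beta W'$. Since $N\le y$ and $1-\theta_j\le y\delta$, every path within $[-w,w]$ satisfies $|W(\pi)-\beta W'(\pi)|\le Cy^4$.

Let $0\le n\le w$, and let $\pi$ be the critical path of the given line. Outside a negligible event, both critical paths lie within $[-w,w]$. Therefore $W'(\pi)\ge T_n'(\theta')-Cy^4$. Take $s=\delta^{3/2}$. We have
$$T_n'(\theta'\pm s\mathbf e_i)\ge W'(\pi)\pm sU_i'(\pi),$$
and the same holds for the primed critical path. Consequently,
$$|U_i'(\pi)-\alpha_i'(n)|\le\frac{T_n'(\theta'+s\mathbf e_i)+T_n'(\theta'-s\mathbf e_i)-2T_n'(\theta')+Cy^4}{s}.$$
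The second difference is nonnegative, and by F2) its mean is at most $Cs^2\delta^{-3}$. Also $|U_i(\pi)-U_i'(\pi)|\le4y^2/\delta$. Hence
$$E|\alpha_i(n)-\alpha_i'(n)|\le Cy^4\delta^{-3/2}.$$
Both variables are at most $2w$ outside a negligible event. So at each lag up to $w$ the two covariances differ by at most $Cwy^4\delta^{-3/2}$, and
$$|v_i-v_i'|\le Cy^8\delta^{-11/2}.$$
Theorem 2.1 gives $v_i'\ge c(y\delta)^{-6}$. Thus $|v_i/v_i'-1|\le Cy^{14}\delta^{1/2}=C\delta^{1/30}$. Theorem 2.1 for the primed line now yields (5). ∎

## V. Concluding Remark

We have determined the order of the mean square error of the averaged PARMSR algorithm for exponential queues in tandem, uniformly in the number of stations and in loads bounded away from zero. The lower bound concerns this algorithm and is not an information bound. Cutting the line after station $i$ leaves $\theta_i^0$ unchanged and, by Theorem 2.3, restores the order $1/n$ for that coordinate. That remedy relies on the product form.

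For nonexponential lines we have proved only the variance law, and only under the conditions of Theorem 4.1. We expect the exponent $2/3$ to persist for long lines with continuous light-tailed service distributions at a fixed load, but this is not proved here.
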